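\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\f}{\hat{f}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Dimension-Free Bounds on the Number of DCA Attractors for
Prediction Functions of Gaussian RBF Support Vector Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
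\maketitle

\begin{abstract}
When the difference of convex functions algorithm (DCA) minimizes the prediction function of a Support Vector Regression model with the Gaussian radial basis function kernel (RBF-SVR), its limit depends on the initial point.
We ask how many different limits it can approach at a prescribed speed.
For the decomposition of Kakimoto, Omae and Takahashi, with kernel parameter $\gamma$ and any admissible decomposition parameter $\rho$, the largest possible number of interior fixed points with linear rate at most $1-1/\kappa$ is $\exp(\Theta((\kappa\gamma/\rho)^{2/3}))$.
The constants do not depend on the dimension, the sample size, or the feasible region.
In terms of the dual-coefficient sum $C_\alpha$, the largest possible number of local minima with curvature at least $\lambda$ is $\exp(\Theta((C_\alpha\gamma/\lambda)^{2/3}))$.
The upper bound follows from an identity for three critical points of a Gaussian sum and a covering argument.
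The lower bound is attained by trained models built from a random cubic form.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
An objective that is expensive to evaluate is often replaced by a regression model, which is then minimized by a local method.
The cost of this approach depends on how quickly one run converges and on how many different answers repeated runs can give.
It is desirable to bound both before the optimization starts.

Support Vector Regression with the Gaussian radial basis function kernel (RBF-SVR)~\cite{Smola} lends itself to such bounds, because its prediction function is an explicit signed sum of Gaussians.
Kakimoto, Omae and Takahashi~\cite{KOT} wrote this function as a difference of convex (DC) functions and applied the DC algorithm (DCA).
They bounded the curvature of both components in terms of the dual-coefficient sum $C_\alpha$, the kernel parameter $\gamma$, and a decomposition parameter $\rho$, with no dependence on the dimension.
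In their experiments, the product $C_\alpha\rho$ tracked both the iteration count and its variation over initial points.

This observation suggests that speed and initial-point dependence constrain each other.
We therefore ask how many different points DCA can converge to with linear rate at most $1-1/\kappa$, that is, at a cost of about $\kappa$ iterations per factor $e$ of accuracy.
Curvature bounds alone give no answer.
For example, with $H(\x)=\nm{\x}^2$ and $G(\x)=H(\x)+\sum_j\cos x_j$, DCA for $G-H$ on $[-4,4]^d$ has $2^d$ interior fixed points of rate $2/3$.
For RBF-SVR, the answer is finite uniformly in the dimension and the data, and we determine its logarithm up to a constant factor.

We make three contributions.
First, we prove that there are at most $\exp(O((\kappa\gamma/\rho)^{2/3}))$ such interior points.
The bound is uniform as $\rho$ approaches the convexity threshold, where the experiments of~\cite{KOT} were run and where their strong convexity bound tends to zero.
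Second, we construct trained models that attain this order (Theorem~\ref{thm:main}).
Third, we deduce a sharp bound that is available before training: with $n$ samples and penalty parameter $C$, the worst-case number of local minima of curvature at least $\lambda$ is $\exp(\Theta((nC\gamma/\lambda)^{2/3}))$ (Corollary~\ref{cor:hyper}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}
The general theory of DCA is due to Pham Dinh and Le Thi~\cite{PDLT}.
Worst-case rates in terms of the curvature of the components are studied in~\cite{AKZ,RPG,GT}, and Niu~\cite{Niu} analyzes a continuous-time limit near nondegenerate minima.
These results concern one trajectory or one minimum and do not bound the number of limits.
We take the decomposition for RBF-SVR and its curvature bounds from~\cite{KOT}.

Critical points of Gaussian sums have mostly been counted for positive coefficients and in terms of the number of components.
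Am\'endola, Engstr\"om and Haase~\cite{AEH} gave upper and lower bounds of this kind.
Nguyen~\cite{Nguyen} obtained further bounds, including a dimension-free one for a common covariance, and the number of modes is now known to be always finite~\cite{AR,Okuno}.
The upper bounds in these works grow without limit with the number of components.
Kashyap and Krishnapur~\cite{KK} instead fix the dimension and the region containing the centers.

Our construction draws on the theory of random landscapes.
Auffinger, Ben Arous and \v{C}ern\'y~\cite{ABC} showed that the mean number of local minima of the spherical $3$-spin model has exponential rate $\frac12\log2-\frac13>0$.
The Kac--Rice method was applied to sums of random ridge functions by Ge and Ma~\cite{GM} and by Maillard, Ben Arous and Biroli~\cite{MBB}; see also~\cite{AMS,MBoB}.
The Appendix follows their method to reproduce the $3$-spin count with linearly many ridge functions and a uniform Hessian gap.

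The present paper restricts neither the number of components, the dimension, nor the locations of the centers, and the coefficients have both signs.
The only parameter is the conditioning of the minima.
We know of no earlier bound, upper or lower, in terms of this parameter alone.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
Throughout, $d\ge2$.
The letters $A$ and $c$ denote positive absolute constants that may change between occurrences, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.
For a symmetric matrix $B$, we write $B[\h]=\h^\top B\h$ and order the eigenvalues as $\lambda_1(B)\le\lambda_2(B)\le\cdots$.

\subsection{The Prediction Function}
For samples $(\x_i,y_i)\in\R^d\times\R$, let $\phi_i(\x)=\exp(-\gamma\nm{\x-\x_i}^2)$.
The dual problem of $\varepsilon$-insensitive SVR~\cite{Smola} is to minimize
\begin{align}
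 \frac12\sum_{i,j}a_ia_j\phi_i(\x_j)-\sum_iy_ia_i+\varepsilon\sum_i|a_i|
 \quad\text{subject to}\quad \sum_ia_i=0,\quad |a_i|\le C. \label{eq:dual}
\end{align}
Up to an additive constant, the prediction function is $\f=\sum_ia_i\phi_i$.
We put $C_\alpha=\sum_i|a_i|$ and assume $C_\alpha>0$.

\begin{lemma}[Realization by Training]\label{lem:real}
Suppose that the $\x_i$ are distinct, $0<|a_i|\le C$, and $\sum_ia_i=0$.
Then, for every $\varepsilon>0$, there are labels for which $(a_i)$ is the unique solution of~\eqref{eq:dual}.
\end{lemma}
\begin{proof}
With $y_i=\sum_ja_j\phi_j(\x_i)+\varepsilon\operatorname{sign}(a_i)$, zero is a subgradient of the objective at $(a_i)$.
The objective is strictly convex because the Gaussian kernel matrix is positive definite.
\end{proof}

\subsection{DC Decomposition and the Local Rate of DCA}
The decomposition $\f=G-H$ of~\cite{KOT} is
\begin{align*}
 G(\x)=\frac{C_\alpha\rho}{2}\nm{\x}^2-\sum_{a_i<0}|a_i|\phi_i(\x),\qquad
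 H(\x)=\frac{C_\alpha\rho}{2}\nm{\x}^2-\sum_{a_i>0}|a_i|\phi_i(\x),
\end{align*}
where $\rho>\rho_{\min}=2\gamma e^{-3/2}$.
By~\cite[Thms.~4.2 and~4.3]{KOT},
\begin{align}
 C_\alpha(\rho-\rho_{\min})I\preceq\nabla^2G,\ \nabla^2H\preceq C_\alpha(\rho+\gamma)I. \label{eq:muL}
\end{align}
On a compact convex set $\Omega$, DCA iterates
\begin{align*}
 \x^{(t+1)}=\argmin_{\x\in\Omega}\{G(\x)-\ip{\nabla H(\x^{(t)})}{\x}\}.
\end{align*}
An interior point $\z$ is fixed exactly when it is critical, that is, when $\nabla\f(\z)=\bm0$.
Near such a point the iteration map is $(\nabla G)^{-1}\circ\nabla H$.
Its local linear rate is the spectral radius of the Jacobian, namely
\begin{align*}
 q(\z)=\max_{\h\ne\bm0}\frac{\nabla^2H(\z)[\h]}{\nabla^2G(\z)[\h]}.
\end{align*}
For $\kappa>1$, we call an interior fixed point $\z$ a \emph{$\kappa$-attractor} if $q(\z)\le1-1/\kappa$.
This is equivalent to
\begin{align}
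 \nabla^2\f(\z)\succeq\kappa^{-1}\nabla^2G(\z). \label{eq:attr}
\end{align}

The restriction to interior points is necessary.
Take $\f=\phi_1-\phi_2$, with $\Omega$ a cube centered at $\x_1$ and $\x_2$ far away.
At each of the $2^d$ vertices, $-\nabla\f$ lies in the interior of the normal cone, so DCA reaches that vertex in one step from all nearby points.

\subsection{Normalization}
Multiplying the inputs by $\sqrt{2\gamma}$ and dividing $\f,G,H$ by $C_\alpha$ preserves $q$ and $\rho/\gamma$, and divides all Hessians by $2\gamma C_\alpha$.
The result has $\gamma=\frac12$, $C_\alpha=1$ and $\rho_{\min}=e^{-3/2}$, and we call it \emph{normalized}.
In that case $|\f|\le1$ and, with $\bm r_i=\x_i-\x$,
\begin{align}
 \nabla\phi_i=\phi_i\bm r_i,\qquad
 \nabla^2\phi_i=\phi_i(\bm r_i\bm r_i^\top-I),\qquad
 \nm{\nabla^2\phi_i}\le\min\{1,\,2e^{-\nm{\bm r_i}^2/4}\}. \label{eq:kernel}
\end{align}
Since $|t^3-3t|e^{-t^2/2}\le2$, the third derivative of $\f$ along any unit vector has absolute value at most $2$.

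%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of the Number of Attractors}
In this section all models are normalized.
Section~\ref{sec:curv} converts the rate of DCA into curvature of $\f$.
Section~\ref{sec:three} expresses the curvature at one critical point through two others.
Sections~\ref{sec:scale} and~\ref{sec:upper} use this expression to count critical points, first at one length scale and then at all scales.

\subsection{Curvature at an Attractor}\label{sec:curv}
The lower bound in~\eqref{eq:muL} vanishes as $\rho\downarrow\rho_{\min}$.
However, $G$ can be nearly flat in only one direction, and the constraint $\sum_ia_i=0$ limits how flat it can be at an attractor.

\begin{proposition}[Curvature at an Attractor]\label{prop:curv}
Let $\z$ be a $\kappa$-attractor and put $\delta=\rho/(4\kappa)$.
Then $\delta\le1$ and
\begin{align}
 \lambda_1(\nabla^2\f(\z))\ge\delta^3,\qquad \lambda_2(\nabla^2\f(\z))\ge\delta. \label{eq:two}
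\end{align}
\end{proposition}
\begin{proof}
All functions are evaluated at $\z$.
Let $\tau\le\tau'$ be the two smallest eigenvalues of $\nabla^2G$, with orthonormal eigenvectors $\bm v,\bm v'$.
By~\eqref{eq:kernel},
\begin{align*}
 \nabla^2\phi_i[\bm v]+\nabla^2\phi_i[\bm v']\le\max_{u\ge0}\,(u-2)e^{-u/2}=2e^{-2}.
\end{align*}
Since $\sum_{a_i<0}|a_i|=\frac12$, we get $\tau+\tau'\ge2\rho-e^{-2}\ge\rho$, so $\tau'\ge\rho/2$.
By~\eqref{eq:attr}, both $\lambda_2(\nabla^2\f)$ and $\nabla^2\f[\bm v']$ are at least $2\delta$.
In particular, $\delta\le\frac12$.
If $\rho\ge1$, then~\eqref{eq:muL} gives $\tau\ge\rho/2$, and the claim follows.

Suppose that $\rho<1$.
Put $p_*=e^{-3/2}$ and $D_i=2p_*-\nabla^2\phi_i[\bm v]$.
Using $\nm{\bm r_i}^2=-2\log\phi_i$, we obtain
\begin{align*}
 D_i&=\{2p_*+(2\log\phi_i+1)\phi_i\}+(\nm{\bm r_i}^2-\ip{\bm r_i}{\bm v}^2)\phi_i
 \ge(\phi_i-p_*)^2+\ip{\bm r_i}{\bm v'}^2\phi_i.
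\end{align*}
Indeed, the expression in braces, as a function of $\phi_i\in(0,1]$, has a double zero at $p_*$ and second derivative at least $2$.
Moreover, $\sum_i|a_i|D_i\le\nabla^2G[\bm v]+\nabla^2H[\bm v]\le2\tau$.
Hence $\sum_ia_i=0$ and Jensen's inequality yield
\begin{align*}
 2\delta\le\nabla^2\f[\bm v']
 =\sum_ia_i\{\ip{\bm r_i}{\bm v'}^2\phi_i-(\phi_i-p_*)\}
 \le\sum_i|a_i|(D_i+\sqrt{D_i})\le2\tau+\sqrt{2\tau}.
\end{align*}
This forces $2\tau\ge\delta^2$.
Since $1/\kappa\ge4\delta$, we conclude that $\lambda_1(\nabla^2\f)\ge\tau/\kappa\ge\delta^3$.
\end{proof}

\subsection{An Identity for Three Critical Points}\label{sec:three}
For $p,p'>0$, let $\Lambda(p,p')=(p-p')/\log(p/p')$ be the logarithmic mean, with $\Lambda(p,p)=p$.
It lies between $p$ and $p'$.

\begin{proposition}[Three-Point Identity]\label{prop:three}
Let $\z_0,\z_1,\z_2$ be critical points of $\f$, and define
\begin{align*}
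 \h=\z_1-\z_2,\quad p_{ij}=\phi_i(\z_j),\quad s_i=\log\frac{p_{i1}}{p_{i2}},\quad
 \eta=\frac{\nm{\z_1-\z_0}^2-\nm{\z_2-\z_0}^2}{2}.
\end{align*}
Then
\begin{align}
 \nabla^2\f(\z_0)[\h]
 &=\sum_ia_i\{p_{i0}-\Lambda(p_{i1},p_{i2})\}s_i^2-\eta^2\f(\z_0)\notag\\
 &\quad+\nm{\h}^2\Bigl\{\frac{\f(\z_1)+\f(\z_2)}{2}-\f(\z_0)\Bigr\}. \label{eq:three}
\end{align}
\end{proposition}
\begin{proof}
We have $s_i=\ip{\h}{\x_i-(\z_1+\z_2)/2}$.
Thus $\ip{\h}{\x_i-\z_j}$ equals $s_i+\eta$, $s_i-\nm{\h}^2/2$, and $s_i+\nm{\h}^2/2$ for $j=0,1,2$, respectively.
The equations $\ip{\nabla\f(\z_j)}{\h}=0$ become
\begin{align*}
 \sum_ia_ip_{i0}s_i=-\eta\f(\z_0),\quad
 \sum_ia_ip_{i1}s_i=\frac{\nm{\h}^2}{2}\f(\z_1),\quad
 \sum_ia_ip_{i2}s_i=-\frac{\nm{\h}^2}{2}\f(\z_2).
\end{align*}
The first equation gives
\begin{align*}
 \nabla^2\f(\z_0)[\h]=\sum_ia_ip_{i0}\{(s_i+\eta)^2-\nm{\h}^2\}
 =\sum_ia_ip_{i0}s_i^2-(\eta^2+\nm{\h}^2)\f(\z_0).
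\end{align*}
The difference of the other two gives $\sum_ia_i\Lambda(p_{i1},p_{i2})s_i^2=\nm{\h}^2\{\f(\z_1)+\f(\z_2)\}/2$.
Together these prove~\eqref{eq:three}.
\end{proof}

The sum in~\eqref{eq:three} is of third order in the differences of $\log\phi_i$ between the three points.
Among $e^{k}$ points at unit scale, a covering argument finds three for which these differences are of order $k^{-1/2}$ on average.
The curvature is then of order at most $k^{-3/2}$, which explains the exponent $2/3$.
The next subsection makes this precise.

\subsection{Counting at a Single Scale}\label{sec:scale}
We use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann~\cite{PTJ}; see also~\cite[Sec.~3.3]{LT}.
Let $\nm{\cdot}_*$ be a seminorm on a Euclidean space, let $\bm g$ be a standard Gaussian vector in that space, and let $r,\omega>0$.
The inequality states that the Euclidean ball of radius $r$ can be covered by $J$ sets of $\nm{\cdot}_*$-diameter at most $\omega$, where
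\begin{align}
 \log J\le A\,(r\,\E\nm{\bm g}_*/\omega)^2. \label{eq:sudakov}
\end{align}

\begin{proposition}[Separated Critical Points]\label{prop:scale}
Let $0<\delta\le1$.
Let $P$ be a finite nonempty set of critical points in a closed ball of radius $r$, with mutual distances at least $r/2$.
Suppose that $\lambda_1(\nabla^2\f)\ge0$ and $\lambda_2(\nabla^2\f)\ge\delta$ on $P$, and that $\f$ varies by at most $\delta/8$ on $P$.
Then
\begin{align*}
 \log|P|\le A\log\frac{2+r}{\delta}+A\Bigl(\frac{re^{-r^2/164}}{\delta}\Bigr)^{2/3}.
\end{align*}
\end{proposition}
\begin{proof}
Translate the center of the ball to the origin.
The index sets $I(\z)=\{i\mid\nm{\x_i-\z}<r/4\}$, $\z\in P$, are disjoint.
Hence at least half of the points of $P$ satisfy $\sum_{i\in I(\z)}|a_i|\le2/|P|$.
We call these points light.

In $\R^{d+1}$, put $\tilde\z=(\z,\nm{\z}^2/(2r))$ and $\tilde\x_i=(\x_i,-r)$.
For $\z,\z'\in P$, we have $\nm{\tilde\z}\le2r$ and
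\begin{align}
 \log\phi_i(\z)-\log\phi_i(\z')=\ip{\tilde\z-\tilde\z'}{\tilde\x_i}. \label{eq:lift}
\end{align}
If $i\notin I(\z)$, then $r\le4\nm{\x_i-\z}$ and $\nm{\x_i}\le5\nm{\x_i-\z}$, so
\begin{align}
 \phi_i(\z)\le b_i:=\exp(-\nm{\tilde\x_i}^2/82). \label{eq:env}
\end{align}
Define a seminorm by $\nm{\bm v}_*^3=\sum_i|a_i|b_i|\ip{\bm v}{\tilde\x_i}|^3$.
Since $\nm{\tilde\x_i}\ge r$,
\begin{align*}
 (\E\nm{\bm g}_*)^3\le\E\nm{\bm g}_*^3\le2\max_{t\ge r}t^3e^{-t^2/82}\le Ae^{-r^2/164}.
\end{align*}
Let $\omega^3=\delta r^2/64$.
By~\eqref{eq:sudakov}, the lifted points are covered by $J$ sets of $\nm{\cdot}_*$-diameter at most $\omega$, with $\log J\le A(re^{-r^2/164}/\delta)^{2/3}$.
Put $J'=8\lceil16r/\sqrt\delta\,\rceil$.
It suffices to show that
\begin{align*}
 |P|\le\max\{2J(J'+1),\ 248r^2/\delta\}.
\end{align*}

Suppose otherwise.
Then one covering set contains the lifts of $J'+2$ light points.
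Call one of these points $\z_0$, and let $\bm e$ be a unit eigenvector for $\lambda_1(\nabla^2\f(\z_0))$.
Send each of the other $J'+1$ points $\z$ to
\begin{align*}
 \bigl(\ip{\z}{\bm e},\ \tfrac12\nm{\z-\z_0}^2\bigr)\in[-r,r]\times[0,2r^2].
\end{align*}
This rectangle is covered by $J'$ rectangles with sides $r/4$ and $r\sqrt\delta/8$, so two distinct points $\z_1,\z_2$ fall in the same one.
In the notation of Proposition~\ref{prop:three}, $\nm{\h}\ge r/2$, and therefore $|\ip{\h}{\bm e}|\le\nm{\h}/2$ and $\eta^2\le\delta\nm{\h}^2/16$.
In particular,
\begin{align}
 \nabla^2\f(\z_0)[\h]\ge\delta(\nm{\h}^2-\ip{\h}{\bm e}^2)\ge\tfrac34\delta\nm{\h}^2. \label{eq:contra}
\end{align}

We now bound the right-hand side of~\eqref{eq:three}.
Its last two terms contribute at most $(\frac1{16}+\frac18)\delta\nm{\h}^2$.
For $i\in I(\z_0)\cup I(\z_1)\cup I(\z_2)$, we have $|s_i|\le\frac94r\nm{\h}$ and $|p_{i0}-\Lambda(p_{i1},p_{i2})|\le1$.
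The three points are light, so these indices contribute at most
\begin{align*}
 \frac{6}{|P|}\cdot\frac{81}{16}r^2\nm{\h}^2\le\tfrac18\delta\nm{\h}^2.
\end{align*}
For every other index, \eqref{eq:lift} and~\eqref{eq:env} give
\begin{align*}
 |p_{i0}-\Lambda(p_{i1},p_{i2})|\le\sum_{j=1}^2|p_{i0}-p_{ij}|\le b_i\sum_{j=1}^2|\ip{\tilde\z_0-\tilde\z_j}{\tilde\x_i}|.
\end{align*}
By H\"older's inequality, these indices contribute at most
\begin{align*}
 \sum_{j=1}^2\nm{\tilde\z_0-\tilde\z_j}_*\nm{\tilde\z_1-\tilde\z_2}_*^2\le2\omega^3\le\tfrac18\delta\nm{\h}^2.
\end{align*}
The total is at most $\frac7{16}\delta\nm{\h}^2$, which contradicts~\eqref{eq:contra}.
\end{proof}

\subsection{The Dimension-Free Upper Bound}\label{sec:upper}
The main term in Proposition~\ref{prop:scale} decays for both small and large $r$.
We can therefore sum over scales without losing a logarithmic factor.

\begin{theorem}[Number of Well-Conditioned Minima]\label{thm:upper}
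For $0<\delta\le1$, a normalized prediction function has at most $\exp(A\delta^{-2/3})$ critical points in $\R^d$ that satisfy~\eqref{eq:two}.
\end{theorem}
\begin{proof}
Divide these points into $\lceil16/\delta\rceil$ classes on each of which $\f$ varies by at most $\delta/8$.
It suffices to bound the size of a finite nonempty subset $Z$ of one class.
Let $M(r)$ be the largest number of points of $Z$ in a closed ball of radius $r$.

Put $R=2\sqrt{\log(4/\delta)}$.
By~\eqref{eq:kernel}, every $\z\in Z$ satisfies
\begin{align*}
 \delta\le\nm{\nabla^2\f(\z)}\le\frac\delta2+\sum_{i:\,\nm{\x_i-\z}\le R}|a_i|.
\end{align*}
Summing over $\z$ gives $|Z|\le2M(R)/\delta$.

If two points of $Z$ are at distance $t>0$, then Taylor's formula for the derivative of $\f$ along the segment between them gives $0\ge\delta^3t-t^2$.
Hence $M(r)=1$ when $2r<\delta^3$.

In a ball attaining $M(r)$, choose a maximal subset $P$ of $Z$ with mutual distances at least $r/2$.
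Maximality gives $M(r)\le|P|\,M(r/2)$, and Proposition~\ref{prop:scale} applies to $P$.
Iterating over the $O(\log(2/\delta))$ radii $r_j=2^{-j}R$ with $2r_j\ge\delta^3$, we obtain
\begin{align*}
 \log M(R)\le A\log^2\frac2\delta+A\delta^{-2/3}\sum_j\bigl(r_je^{-r_j^2/164}\bigr)^{2/3}.
\end{align*}
The terms of the sum are $O(\min\{r_j,1/r_j\}^{2/3})$, so the sum is $O(1)$.
Since $\log^2(2/\delta)=O(\delta^{-2/3})$, the theorem follows.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Verification of Sharpness}
We first construct trained models that attain the order in Theorem~\ref{thm:upper}.
We then state the matching bounds in terms of the rate of DCA and in terms of the hyperparameters.

\subsection{SVR Model Construction}
\begin{theorem}[Models with Many Well-Conditioned Minima]\label{thm:lower}
There are absolute constants $c_0>0$ and $m_0$ with the following property.
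For all $C,\varepsilon,\gamma>0$ and integers $m\ge m_0$, some RBF-SVR model trained on $O(m)$ samples in $\R^{m+1}$ has at least $e^{m/200}$ critical points $\z$ with
\begin{align*}
 \nm{\z}<\sqrt{2/\gamma},\qquad \nabla^2\f(\z)\succeq c_0\,C_\alpha\gamma\,m^{-3/2}I.
\end{align*}
\end{theorem}
\begin{proof}
By scaling the inputs we may take $\gamma=\frac12$.
Let $\zeta$, $\ell$, $N=\ell m$, $\bm u_i$ and $U$ be as in Lemma~\ref{lem:cubic}, and let $\bth$ range over $\lceil e^{m/200}\rceil$ of the points provided there.
Put $\bm b_i=\bm u_i/\sqrt m$ and $\bar{\bm b}=N^{-1}\sum_i\bm b_i$.
The cubic form
\begin{align*}
 T(\x)=\sum_{i=1}^N\ip{\bm b_i}{\x}^3-3\ell\nm{\x}^2\ip{\bar{\bm b}}{\x}
\end{align*}
equals $6m^{-3/2}U$ on the unit sphere.
Apply the identity $6t^2s=(s+t)^3+(s-t)^3-2s^3$ with $s=\ip{\bar{\bm b}}{\x}$ and $t$ equal to each coordinate of $\x$.
This writes $T(\x)=\sum_k\sigma_k\ip{\bm v_k}{\x}^3$ with $O(m)$ terms.
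Each $\bm v_k$ is one of $\bm b_i$, $\bar{\bm b}$, or $\bar{\bm b}\pm\bm e_j$, where the $\bm e_j$ are the coordinate vectors.
By~\eqref{eq:good},
\begin{align}
 \sum_k|\sigma_k|=O(m),\qquad\nm{\bm v_k}\le3,\qquad|\ip{\bm v_k}{\bth}|\le2m^{-1/4}. \label{eq:ridge}
\end{align}

Consider $f_0(\x)=-T(\x)e^{-\nm{\x}^2/2}$.
In polar coordinates, it is $-T$ on the sphere times $\chi(r)=r^3e^{-r^2/2}$.
At $r=\sqrt3$ we have $\chi>1$, $\chi'=0$, and $\chi''=-2\chi$.
Thus $\z=\sqrt3\,\bth$ is a critical point of $f_0$.
The Hessian there is block diagonal, with radial entry $2\chi T(\bth)$ and tangential block $-\frac13\chi\Hess T(\bth)$, where $\Hess$ is the Hessian on the unit sphere.
By~\eqref{eq:good},
\begin{align*}
 \nabla^2f_0(\z)\succeq2\zeta m^{-1/2}I.
\end{align*}
By~\eqref{eq:ridge}, $\nabla^2f_0$ is $O(m)$-Lipschitz in operator norm.
For large $m$, it follows that $\nabla^2f_0\succeq\frac32\zeta m^{-1/2}I$ within distance $2m^{-2}$ of $\z$.
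No other critical point of $f_0$ lies that close, so the closed balls $B_{\z}$ of radius $m^{-2}$ about these points are disjoint.

We next replace $f_0$ by a Gaussian sum.
Solving a Vandermonde system gives absolute constants $\beta_0,\dots,\beta_{17}$ with $\sum_j\beta_je^{jt}=t^3+O(t^{18})$ as $t\to0$.
Define
\begin{align*}
 f_1(\x)=-e^{-\nm{\x}^2/2}\sum_{k,j}\sigma_k\beta_je^{j\ip{\bm v_k}{\x}}
 =-\sum_{k,j}\sigma_k\beta_je^{j^2\nm{\bm v_k}^2/2}\,e^{-\nm{\x-j\bm v_k}^2/2}.
\end{align*}
This sum has $O(m)$ terms, and the absolute values of its coefficients add up to $O(m)$.
On $B_{\z}$ we have $\ip{\bm v_k}{\x}=O(m^{-1/4})$.
The gradient and Hessian of $f_1-f_0$ there are consequently $O(m\cdot m^{-16/4})=O(m^{-3})$.
Merge equal centers, add one Gaussian to make the coefficients sum to zero, and discard zero coefficients.
We place the new center so far away that the $O(m^{-3})$ estimates remain valid.
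The resulting function $\f$ has $C_\alpha=O(m)$.

For large $m$, we have $\nabla^2\f\succeq\zeta m^{-1/2}I\succeq c\,C_\alpha m^{-3/2}I$ on $B_{\z}$.
On the boundary of $B_{\z}$,
\begin{align*}
 \ip{\nabla\f(\x)}{\x-\z}\ge\zeta m^{-9/2}-O(m^{-5})>0.
\end{align*}
The minimizer of $\f$ over $B_{\z}$ is therefore a critical point, and its norm is less than $2$.
Finally, multiply $\f$ by a positive constant so that $|a_i|\le C$, which preserves the conclusion, and apply Lemma~\ref{lem:real}.
\end{proof}

\subsection{Results and Discussion}
Let $\mathcal N(\kappa;\gamma,\rho)$ be the supremum of the number of $\kappa$-attractors over all dimensions $d\ge2$, training sets, hyperparameters $C$ and $\varepsilon$, and compact convex sets $\Omega$.

\begin{theorem}[Sharp Order of the Number of Attractors]\label{thm:main}
There are absolute constants $c,A,K_0>0$ such that, whenever $\rho>\rho_{\min}$ and $K=\kappa\gamma/\rho\ge K_0$,
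\begin{align*}
 \exp(cK^{2/3})\le\mathcal N(\kappa;\gamma,\rho)\le\exp(AK^{2/3}).
\end{align*}
The upper bound also holds for $K<K_0$.
The lower bound is attained on a cube, with dimension and sample size $O(K^{2/3})$.
\end{theorem}
\begin{proof}
After normalization, Proposition~\ref{prop:curv} applies with $\delta=1/(8K)$.
If $\delta>1$ there are no $\kappa$-attractors, and otherwise Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, apply Theorem~\ref{thm:lower} with $m=\lfloor(c_0K/4)^{2/3}\rfloor$, and let $\Omega$ be a cube containing the ball of radius $\sqrt{2/\gamma}$ about the origin.
Since $\gamma<3\rho$, \eqref{eq:muL} gives $\nabla^2G\preceq4C_\alpha\rho I$.
At each constructed point, $\nabla^2\f\succeq(4C_\alpha\rho/\kappa)I$, so~\eqref{eq:attr} holds.
\end{proof}

Thus a large number of possible answers forces slow convergence.
Among any $M\ge2$ interior fixed points, one satisfies
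\begin{align*}
 q(\z)\ge1-A\,\frac{\gamma}{\rho}\,(\log M)^{-3/2},
\end{align*}
and the exponent $3/2$ cannot be increased.
The same count can be expressed through the training result or through the hyperparameters.

\begin{corollary}[Assessment after and before Training]\label{cor:hyper}
Fix $C,\varepsilon,\gamma,\lambda>0$, and count the critical points with $\nabla^2\f\succeq\lambda I$.
Every trained model has at most $\exp(A(C_\alpha\gamma/\lambda)^{2/3})$ of them, and hence at most $\exp(A(nC\gamma/\lambda)^{2/3})$ if it has $n$ samples.
For all sufficiently large $n$, some model trained on $n$ samples, with $C_\alpha=nC/2$, has at least $\exp(c(nC\gamma/\lambda)^{2/3})$ of them.
\end{corollary}
\begin{proof}
Put $\delta=\lambda/(2\gamma C_\alpha)$.
If $\delta>1$, there are no such points by~\eqref{eq:kernel}.
Otherwise the upper bounds follow from Theorem~\ref{thm:upper} and $C_\alpha\le nC$.

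For the lower bound, take the function of Theorem~\ref{thm:lower} with $m=\lfloor(c_0nC\gamma/(4\lambda))^{2/3}\rfloor$ and scale it so that $C_\alpha=nC/2$.
Its constructed critical points have Hessian at least $2\lambda I$.
For large $n$ we have $\sum_i\lceil|a_i|/C\rceil\le n/2+O(m)\le n$.
We can therefore split the coefficients into exactly $n$ nonzero parts, preserving signs, each of absolute value at most $C$.
Move the centers slightly to make them distinct.
By the implicit function theorem, the critical points persist with Hessian at least $\lambda I$.
Lemma~\ref{lem:real} supplies the labels.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
We determined how the speed of DCA on RBF-SVR limits the number of its interior limits.
The worst-case number of $\kappa$-attractors is $\exp(\Theta((\kappa\gamma/\rho)^{2/3}))$, uniformly over all admissible $\rho$.
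For fixed hyperparameters and curvature, the logarithm of the worst-case number of local minima grows as the $2/3$ power of the sample size.

These are statements about orders of growth, and our constants are not of practical size.
The extremal models come from a probabilistic argument, their dimension grows with $\kappa$, and their labels are not required to lie in a fixed range.
We have not estimated the volumes of the basins of attraction, nor counted minima by the height of the barriers that separate them.
Both are natural next questions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section*{Appendix}
\section{The largest eigenvalue of a signed Wishart matrix}
Gordon's comparison theorem~\cite{Gordon} states the following.
Let $X_{ij}$ and $Y_{ij}$ be finite centered Gaussian arrays such that $\E X_{ij}X_{i'j'}\le\E Y_{ij}Y_{i'j'}$, with equality when $i=i'$.
Then, for all real thresholds $t_{ij}$,
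\begin{align*}
 \Pr\bigl(\min_i\max_j(Y_{ij}-t_{ij})\ge0\bigr)\ge\Pr\bigl(\min_i\max_j(X_{ij}-t_{ij})\ge0\bigr).
\end{align*}
The next lemma is an instance of his ``escape through a mesh'' argument.

\begin{lemma}[Largest eigenvalue]\label{lem:edge}
Fix a positive integer $\ell$ and $t_*>0$.
Let $N=\ell m$, let $B$ be a symmetric $N\times N$ matrix with $\nm{B}\le t_*$, and let $V$ be an $N\times m$ standard Gaussian matrix.
With probability tending to one as $m\to\infty$, uniformly in $B$,
\begin{align*}
 \lambda_{\max}(V^\top BV)<\tau:=\tr B+2\sqrt m\,\nm{B}_F+t_*m+m^{4/5}.
\end{align*}
\end{lemma}
\begin{proof}
Let $\mathcal A=\{\bm a\in\R^N\mid B[\bm a]\ge\tau\}$, which we may assume to be nonempty.
Let $\bm g\in\R^N$, $\bm g'\in\R^m$ and $\xi\in\R$ be standard Gaussian, independent of each other and of $V$.
For unit vectors $\x,\bm y$ and $\bm a\in\mathcal A$, take $i=(\x,\bm a)$, $j=\bm y$, and
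\begin{align*}
 Y_{ij}=\ip{\bm y}{V\x}+\xi,\qquad X_{ij}=\ip{\bm g}{\bm y}+\ip{\bm g'}{\x},\qquad t_{ij}=\ip{\bm y}{\bm a}+m^{1/4}.
\end{align*}
The covariance of $Y$ exceeds that of $X$ by $(1-\ip{\x}{\x'})(1-\ip{\bm y}{\bm y'})$, which is nonnegative and vanishes when $\x=\x'$.
Gordon's theorem, extended by finite approximation, gives
\begin{align*}
 \Pr\Bigl(\min_{\nm{\x}=1}\operatorname{dist}(V\x,\mathcal A)+\xi\ge m^{1/4}\Bigr)
 \ge\Pr\bigl(\operatorname{dist}(\bm g,\mathcal A)-\nm{\bm g'}\ge m^{1/4}\bigr).
\end{align*}
By Chebyshev's inequality and Gaussian concentration, with probability tending to one,
\begin{align*}
 B[\bm g]\le\tr B+m^{3/4},\qquad\nm{B\bm g}\le\nm{B}_F+m^{1/4},\qquad\nm{\bm g'}\le\sqrt m+m^{1/4}.
\end{align*}
In that event, for large $m$, every $\h$ with $\nm{\h}\le\sqrt m+2m^{1/4}$ satisfies
\begin{align*}
 B[\bm g+\h]\le B[\bm g]+2\nm{B\bm g}\nm{\h}+t_*\nm{\h}^2<\tau.
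\end{align*}
Hence both probabilities tend to one.
Since $\Pr(\xi\ge m^{1/4})\to0$, with probability tending to one no unit vector $\x$ has $V\x\in\mathcal A$.
\end{proof}

\section{A sum of cubic ridge functions with many maxima}
Let $\psi(t)=(t^3-3t)/6$ and $\zeta=10^{-3}$.
We write $\grad$ and $\Hess$ for derivatives on the unit sphere $S^m\subset\R^{m+1}$.

\begin{lemma}[Many maxima with a Hessian gap]\label{lem:cubic}
There is an absolute positive integer $\ell$ with the following property.
For all large $m$, there are $\bm u_1,\dots,\bm u_N\in\R^{m+1}$, $N=\ell m$, such that $U(\bth)=\sum_i\psi(\ip{\bm u_i}{\bth})$ has at least $e^{m/200}$ critical points $\bth\in S^m$ satisfying
\begin{equation}\label{eq:good}
\begin{gathered}
 \Hess U(\bth)\prec-\zeta mI,\qquad U(\bth)>m/2,\qquad\nm{\bth}_\infty<m^{-1/4},\\
 |\ip{\bm u_i}{\bth}|<m^{1/4}\quad\text{and}\quad\nm{\bm u_i}<2\sqrt m\quad\text{for all } i.
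\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Let the $\bm u_i$ be independent standard Gaussian vectors, and let $X$ count the critical points satisfying~\eqref{eq:good}.
It suffices to prove $\E X\ge e^{m/200}$.

\emph{Step 1: the Kac--Rice formula.}
Fix $\bth$ and an orthonormal basis of its tangent space.
Put $t_i=\ip{\bm u_i}{\bth}$, $w_i=\psi'(t_i)$, and $\Delta=\operatorname{diag}(t_i)$.
Let $V$ be the $N\times m$ matrix whose rows are the tangential components of the $\bm u_i$.
It is standard Gaussian and independent of $\bm t$.
Since $\psi''(t)=t$ and $t\psi'(t)=3\psi(t)+t$,
\begin{align*}
 \grad U=V^\top\bm w,\qquad\Hess U=V^\top\Delta V-(\tr\Delta+3U)I.
\end{align*}
Given $\bm t$, the gradient is Gaussian with density $(2\pi\nm{\bm w}^2)^{-m/2}$ at zero.
Conditioning it to vanish replaces $V$ by $\Pi V$, where $\Pi$ is the orthogonal projection onto $\bm w^\perp$.
Set
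\begin{align*}
 W=\frac{V^\top\Pi\Delta\Pi V-(\tr\Delta)I}{m\sqrt\ell}.
\end{align*}
Let $\mathcal G$ be the event that, after this replacement, all conditions in~\eqref{eq:good} other than that on $\nm{\bth}_\infty$ hold.
The latter condition holds on a fraction $1-o(1)$ of $S^m$, whose area is $(2\pi e/m)^{m/2}e^{o(m)}$.
The Kac--Rice formula gives
\begin{align}
 \E X\ge\Bigl(\frac{2\pi e}{m}\Bigr)^{m/2}e^{o(m)}\,
 \E\Bigl[(2\pi\nm{\bm w}^2)^{-m/2}\det(3UI-m\sqrt\ell\,W)\,\bm1_{\mathcal G}\Bigr]. \label{eq:KR}
\end{align}

The field $U$ is not Gaussian, so we justify this use of the formula.
Let $\mathcal O$ be the open set of pairs $((\bm u_i),\bth)$ that satisfy~\eqref{eq:good} and $\bm w\ne\bm0$, and let $\Xi\ge0$ be continuous with compact support in $\mathcal O$.
The sum of $\Xi$ over critical points is the limit, as $s\downarrow0$, of
\begin{align*}
 \frac{1}{\operatorname{vol}\{\bm y\in\R^m\mid\nm{\bm y}<s\}}\int_{S^m}\Xi\,|\det\Hess U|\,\bm1_{\{\nm{\grad U}<s\}}\,d\bth.
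\end{align*}
By compactness and the inverse function theorem, these quantities are uniformly bounded for small $s$.
Also, $\nm{\bm w}$ is bounded away from zero on the support of $\Xi$.
We may therefore take expectations, condition on $\bm t$, and pass to the limit by dominated convergence.
Letting $\Xi\uparrow\bm1_{\mathcal O}$ yields~\eqref{eq:KR}.

\emph{Step 2: a tilted law.}
Put $t_*=\ell^{1/8}$ and $\beta=(4+6\zeta)/\sqrt\ell$.
Let $\nu_0$ be the standard Gaussian law conditioned on $[-t_*,t_*]$, and let $d\nu=(1+\beta\psi)\,d\nu_0$.
Since $\psi$ is odd and $\beta\psi=O(\ell^{-1/8})$ on this interval, $\nu$ is a probability measure for large $\ell$.
Its relative entropy with respect to the standard Gaussian law is
\begin{align*}
 \mathcal D=\int(1+\beta\psi)\log(1+\beta\psi)\,d\nu_0+O(e^{-t_*^2/2}).
\end{align*}
The Gaussian means of $\psi^2$ and $(\psi')^2$ are $\frac16$ and $\frac12$.
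Expanding the logarithm, we find that as $\ell\to\infty$,
\begin{equation}\label{eq:limits}
\begin{gathered}
 3\sqrt\ell\int\psi\,d\nu\to2+3\zeta,\qquad\int t^2\,d\nu\to1,\qquad\int(\psi')^2\,d\nu\to\frac12,\\
 \ell\mathcal D\to\frac{(4+6\zeta)^2}{12}<\frac43+5\zeta.
\end{gathered}
\end{equation}
Let $\mathbb Q$ be the law under which the $t_i$ are independent with distribution $\nu$, and $V$ is still standard Gaussian and independent of them.

\emph{Step 3: the spectrum of $W$ under $\mathbb Q$.}
We use the Marchenko--Pastur theorem in the form of Silverstein and Bai~\cite{SB}, which allows diagonal weights of either sign.
For fixed $\ell$ and $m\to\infty$, the empirical spectral distribution of $V^\top\Delta V/m$ converges almost surely to a law whose Stieltjes transform $S$ satisfies
\begin{align*}
 z=-\frac1{S(z)}+\ell\int\frac{t\,d\nu(t)}{1+tS(z)}\qquad(\operatorname{Im}z>0).
\end{align*}
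The matrix $\Pi\Delta\Pi-\Delta$ has rank at most two, and $\tr\Delta/m\to\ell\int t\,d\nu$.
Hence the spectral distribution of $W$ converges to a law $\pi_\ell$ whose Stieltjes transform $s$ satisfies
\begin{align*}
 z=-\frac1{s(z)}-s(z)\int\frac{t^2\,d\nu(t)}{1+ts(z)/\sqrt\ell}.
\end{align*}
As $|s(z)|\le1/\operatorname{Im}z$ and $t_*/\sqrt\ell\to0$, the integral tends to one when $\ell\to\infty$.
Thus $\pi_\ell$ converges weakly to the semicircle law $\pi_\infty$ on $[-2,2]$.

Let $\varphi(x)=\log\min\{5,\max\{\zeta,\,2+2\zeta-x\}\}$, a bounded continuous function.
The classical value $\int\log(2-x)\,d\pi_\infty=\frac12$ shows that $\int\varphi\,d\pi_\ell>\frac12$ for large $\ell$.

Next apply Lemma~\ref{lem:edge}, conditionally on $\bm t$, to $B=\Pi\Delta\Pi$.
Here $\nm{B}\le t_*$, $|\tr B-\tr\Delta|\le t_*$, and $\nm{B}_F\le\nm{\bm t}$.
With $\mathbb Q$-probability tending to one,
\begin{align*}
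 \lambda_{\max}(W)\le2\Bigl(\int t^2\,d\nu\Bigr)^{1/2}+\ell^{-3/8}+o(1).
\end{align*}

\emph{Step 4: the exponential rate.}
Fix $\ell$ sufficiently large.
By~\eqref{eq:limits}, Step~3, and the law of large numbers, the following event $\mathcal E$ has $\mathbb Q$-probability tending to one:
\begin{gather*}
 3U>(2+2\zeta)m\sqrt\ell,\qquad\lambda_{\max}(W)<2+\zeta,\qquad\tr\varphi(W)>m/2,\\
 \nm{\bm w}^2<e^{\zeta}N/2,\qquad\max_i|t_i|\le t_*,\qquad\max_i\nm{(\Pi V)_i}^2<2m.
\end{gather*}
The last condition follows from a union bound, since given $\bm t$ the row $(\Pi V)_i$ is centered Gaussian with covariance $\Pi_{ii}I\preceq I$.
For large $m$ we have $\mathcal E\subset\mathcal G$, and on $\mathcal E$,
\begin{align*}
 \det(3UI-m\sqrt\ell\,W)\ge(m\sqrt\ell)^m\exp\{\tr\varphi(W)\}\ge(m\sqrt\ell)^me^{m/2}.
\end{align*}
The log-density of $\mathbb Q$ with respect to the original law is $N\mathcal D+o(m)$ in $\mathbb Q$-probability.
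Under the original law, therefore, $\Pr(\mathcal E)\ge\exp\{-(\frac43+5\zeta)m\}$ for large $m$.
Substituting into~\eqref{eq:KR}, we obtain
\begin{align*}
 \frac1m\log\E X
 &\ge\frac12\log\frac{2\pi e}{m}-\frac12\log(\pi e^\zeta\ell m)+\log(m\sqrt\ell)+\frac12-\frac43-5\zeta-o(1)\\
 &=\frac12\log2-\frac13-\frac{11}{2}\zeta-o(1).
\end{align*}
Since $\frac12\log2-\frac13>0.0132$, this exceeds $1/200$ for large $m$.
\end{proof}

\end{document}
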